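\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Vol}{\mathtt{Vol}}

\title{A short proof of the volume-regularity of\\
spectral biclusters in contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Bolla~\cite{BollaSVD} bounds the discrepancy of the row--column
cluster pairs of a contingency table by the $(k+1)$th singular value of the
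normalized table and the $k$-variances of the row and column representatives.
We derive it from one Cauchy--Schwarz estimate, used once for the rows and
once for the columns. No approximating matrix is constructed, and nothing is
needed beyond the existence of the SVD. The same argument removes the
assumptions on the margins and on the cluster sizes, and replaces the factor
$\mathcal{O}(\sqrt{2k})$ of the original bound by $1/2$.

\medskip\noindent
\textit{Key words:} Contingency table, Biclustering, Volume-regularity,
Multiway discrepancy, Expander Mixing Lemma
\end{abstract}

\section{Introduction}

Biclustering divides the rows and the columns of a nonnegative array into a
few groups, in the hope that each of the resulting blocks is well described
by a single density. In a table of genes and conditions, for instance, any
part of a gene cluster should then respond to a cluster of conditions as the
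whole gene cluster does. The spectral method places the rows and columns in
$\R^k$ by means of $k$ singular vector pairs, and groups the two sets of
points by weighted $k$-means.

Bolla~\cite{BollaSVD} justified this method by showing that the blocks are
volume regular, with a small constant whenever the remaining singular values
and the two $k$-means costs are small. The one-cluster case is due to
Butler~\cite{Butler}, and edge-weighted graphs are treated
in~\cite{BollaBeyond,BollaMod}. The proof in~\cite{BollaSVD} expresses the
$k$-means costs as distances between subspaces, and uses a result of Bolla
and Tusn\'ady~\cite{BollaTus} to replace the leading singular vectors by
orthonormal systems of rescaled step-vectors. From these it builds a block
matrix, estimates the error in spectral norm, passes to the cut norm, and
finally compares the block entries with the true densities. The passage to
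the cut norm uses comparable margins and clusters of comparable sizes. The
later papers~\cite{BollaRel,Carpet} quote the theorem with these
restrictions, and we know of no essentially different proof.

Here the table and its singular vectors are left as they are. Instead, we
center the indicator vector of the test set \emph{within its own cluster}.
The first $k$ coefficients of the centered vector do not change when the
representatives are translated, so they are bounded by the variance of that
cluster. The other coefficients are multiplied by small singular values.

Both devices have well-known precedents. Centering an indicator vector over
the whole vertex set is the usual way to prove the Expander Mixing Lemma,
which goes back to Alon and Chung~\cite{AlonChung}; a version of that lemma
for equitable partitions is in~\cite{Crawford}. Separating the small singular
values from leading singular vectors that vary little on each class underlies
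the spectral proofs of Szemer\'edi's Regularity Lemma, see
Szegedy~\cite{Szegedy} and Tao~\cite{Tao}, who credits the approach to Frieze
and Kannan.

Section~\ref{svd} fixes the notation. The whole proof is in
Section~\ref{reg}. In Section~\ref{disc} we settle a misprint in the original
statement and read off the consequences for undirected and directed graphs.

\section{SVD of the normalized table and cluster variances}\label{svd}

The notation mostly follows~\cite{BollaSVD}. Throughout, $\CC=(c_{ij})$ is an
$n\times m$ nonnegative matrix with row set $Row$ and column set $Col$. Its
entries add up to 1, and its row sums $d_{row,i}$ and column sums $d_{col,j}$
are positive; they form the diagonal matrices $\DD_{row}$ and $\DD_{col}$.
For $X\subset Row$ and $Y\subset Col$, with indicator vectors $\one_X$ and
$\one_Y$, put
$$
 c(X,Y)=\one_X^T\CC\one_Y ,\qquad
 \Vol(X)=\sum_{i\in X}d_{row,i},\qquad
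 \Vol(Y)=\sum_{j\in Y}d_{col,j}.
$$
Fix a singular value decomposition (SVD) of the \emph{correspondence matrix}
$$
 \CC_{corr}=\DD_{row}^{-1/2}\CC\DD_{col}^{-1/2}
 =\sum_{\ell=1}^r s_\ell\vv_\ell\uu_\ell^T ,
 \qquad s_1\ge\dots\ge s_r>0,
$$
where $\vv_1,\dots,\vv_r\in\R^n$ and $\uu_1,\dots,\uu_r\in\R^m$ are
orthonormal. As is well known, $s_1\le1$, because the Cauchy--Schwarz
inequality with weights $c_{ij}$ gives
$$
 \ff^T\CC_{corr}\,\g=\sum_{i,j}c_{ij}\frac{f_i}{\sqrt{d_{row,i}}}
 \frac{g_j}{\sqrt{d_{col,j}}}\le\|\ff\|\,\|\g\|
 \qquad(\ff\in\R^n,\ \g\in\R^m).
$$

Fix also an integer $1\le k\le r$ and a number $\varepsilon\ge0$ such that
$s_\ell\le\varepsilon$ for all $\ell>k$. The \emph{representatives}
$\rr_1,\dots,\rr_n\in\R^k$ of the rows and $\cc_1,\dots,\cc_m\in\R^k$ of the
columns are the transposed rows of
$$
 \X=\DD_{row}^{-1/2}(\vv_1,\dots,\vv_k)\quad\text{and}\quad
 \Y=\DD_{col}^{-1/2}(\uu_1,\dots,\uu_k).
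$$
The \emph{inner variances} of nonempty sets $R\subset Row$ and
$C\subset Col$ are
$$
 S^2(R)=\sum_{i\in R}d_{row,i}\|\rr_i-\bar\rr_R\|^2,\qquad
 S^2(C)=\sum_{j\in C}d_{col,j}\|\cc_j-\bar\cc_C\|^2,
$$
where $\bar\rr_R=\sum_{i\in R}d_{row,i}\rr_i/\Vol(R)$ and
$\bar\cc_C=\sum_{j\in C}d_{col,j}\cc_j/\Vol(C)$. Minimizing over the
partitions of $Row$ and of $Col$ into $k$ nonempty classes gives the
\emph{weighted $k$-variances}
\begin{equation}\label{kvar}
 S_k^2(\X)=\min_{(R_1,\dots,R_k)}\sum_{a=1}^kS^2(R_a),\qquad
 S_k^2(\Y)=\min_{(C_1,\dots,C_k)}\sum_{b=1}^kS^2(C_b).
\end{equation}

\section{Volume-regular row--column pairs}\label{reg}

For a single cluster, the relevant estimate is the Expander Mixing Lemma for
tables~\cite{Butler}, by which $c(X,Y)$ differs from $\Vol(X)\Vol(Y)$ by at
most $s_2\sqrt{\Vol(X)\Vol(Y)}$. For several clusters, each block is compared
with its own density. The following definition from~\cite{BollaSVD} is a
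variant of a notion of Alon et al.~\cite{Alonetal}.

\begin{defn}\label{volreg}
For nonempty $R\subset Row$ and $C\subset Col$, let
$\rho(R,C)=\frac{c(R,C)}{\Vol(R)\Vol(C)}$. Call the pair $R,C$
\emph{$\gamma$-volume regular} if
$$
 |c(X,Y)-\rho(R,C)\Vol(X)\Vol(Y)|\le\gamma\sqrt{\Vol(R)\Vol(C)}
$$
whenever $X\subset R$ and $Y\subset C$.
\end{defn}

The main theorem of~\cite{BollaSVD} (Theorem~8 in the arXiv version) concerns
partitions attaining the minima in~(\ref{kvar}). It assumes that $\CC\CC^T$
is irreducible, $s_k>\varepsilon$, $d_{row,i}=\Theta(1/n)$,
$d_{col,j}=\Theta(1/m)$, $|R_a|\ge K_1n$ and $|C_b|\ge K_2m$, with constants
$K_1,K_2>0$. Its conclusion is that all pairs $R_a,C_b$ are $\gamma$-volume
regular with
\begin{equation}\label{old}
 \gamma=\mathcal{O}\bigl(\sqrt{2k}\,(S_k(\X)+S_k(\Y))+\varepsilon\bigr).
\end{equation}
(The first plus sign is missing from the statement there, but not from its
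proof; see Section~\ref{disc}.) We will need none of these assumptions. The
lemma below says that a subset of a row cluster sends roughly its
proportional share of weight to any set of columns.

\begin{lem}\label{share}
Let $R\subset Row$ be nonempty, $X\subset R$, and $\alpha=\Vol(X)/\Vol(R)$.
Then for every $Y\subset Col$,
$$
 |c(X,Y)-\alpha\,c(R,Y)|\le
 (S(R)+\varepsilon)\sqrt{\alpha(1-\alpha)\Vol(R)\Vol(Y)} .
$$
\end{lem}

\begin{proof}
Let $\ff=\DD_{row}^{1/2}(\one_X-\alpha\one_R)$ and
$\g=\DD_{col}^{1/2}\one_Y$. Then
$$
 c(X,Y)-\alpha\,c(R,Y)=\ff^T\CC_{corr}\,\g,\quad
 \|\ff\|^2=\alpha(1-\alpha)\Vol(R),\quad \|\g\|^2=\Vol(Y),
$$
so it suffices to show that
$\|\CC_{corr}^T\ff\|\le(S(R)+\varepsilon)\|\ff\|$.
The vector $\ff$ vanishes outside $R$, and
$\sum_{i\in R}f_i\sqrt{d_{row,i}}=\Vol(X)-\alpha\Vol(R)=0$. Hence
$$
 (\vv_1^T\ff,\dots,\vv_k^T\ff)^T=\sum_{i\in R}f_i\sqrt{d_{row,i}}\;\rr_i
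 =\sum_{i\in R}f_i\sqrt{d_{row,i}}\;(\rr_i-\bar\rr_R).
$$
By the triangle and Cauchy--Schwarz inequalities, this vector has length at
most $S(R)\|\ff\|$. Since $s_\ell\le1$ for $\ell\le k$ and
$s_\ell\le\varepsilon$ for $\ell>k$,
\[
 \|\CC_{corr}^T\ff\|^2=\sum_{\ell=1}^r s_\ell^2(\vv_\ell^T\ff)^2
 \le S^2(R)\|\ff\|^2+\varepsilon^2\|\ff\|^2
 \le(S(R)+\varepsilon)^2\|\ff\|^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Every pair of nonempty sets $R\subset Row$, $C\subset Col$ is
$\bigl(\frac12(S(R)+S(C))+\varepsilon\bigr)$-volume regular. In particular,
if $(R_1,\dots,R_k)$ and $(C_1,\dots,C_k)$ attain the minima
in~(\ref{kvar}), then all pairs $R_a,C_b$ are $\gamma$-volume regular with
\begin{equation}\label{new}
 \gamma=\tfrac12\bigl(S_k(\X)+S_k(\Y)\bigr)+\varepsilon .
\end{equation}
\end{thm}

\begin{proof}
Let $X\subset R$, $Y\subset C$, $\alpha=\Vol(X)/\Vol(R)$ and
$\beta=\Vol(Y)/\Vol(C)$. Then $\rho(R,C)\Vol(X)\Vol(Y)=\alpha\beta\,c(R,C)$,
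and
$$
 c(X,Y)-\alpha\beta\,c(R,C)
 =\bigl[c(X,Y)-\alpha\,c(R,Y)\bigr]+\alpha\bigl[c(R,Y)-\beta\,c(R,C)\bigr].
$$
Apply Lemma~\ref{share} to the first bracket. To the second, apply it for the
transposed table, with $C,Y,R$ in place of $R,X,Y$. This gives
\begin{equation}\label{both}
 \frac{|c(X,Y)-\alpha\beta\,c(R,C)|}{\sqrt{\Vol(R)\Vol(C)}}\le
 (S(R)+\varepsilon)\sqrt{\alpha(1-\alpha)\beta}
 +(S(C)+\varepsilon)\sqrt{\alpha^2\beta(1-\beta)} .
\end{equation}
Both square roots on the right are at most $\frac12$, which proves the first
claim. The second follows from $S(R_a)\le S_k(\X)$ and $S(C_b)\le S_k(\Y)$.
\end{proof}

As (\ref{new}) implies (\ref{old}), with implied constant 1, Bolla's theorem
is proved.

The two square roots in~(\ref{both}) are also at most $\sqrt{\alpha\beta}$.
Thus, for the same partitions and all $X\subset R_a$, $Y\subset C_b$,
$$
 |c(X,Y)-\rho(R_a,C_b)\Vol(X)\Vol(Y)|\le
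 \bigl(S_k(\X)+S_k(\Y)+2\varepsilon\bigr)\sqrt{\Vol(X)\Vol(Y)} .
$$
This bounds the \emph{multiway discrepancy} of~\cite{BollaRel}, in which the
error is measured against the volumes of the subsets rather than those of the
clusters. The theorem is quoted in this stronger form in~\cite{Carpet}, with
the factor $\sqrt{2k}$ and a constant depending on the balancing conditions,
so that form is covered as well.

\section{Discussion, an example, and extension to graphs}\label{disc}

In the arXiv version of~\cite{BollaSVD}, the statement of the theorem shows
the product $S_k(\X)S_k(\Y)$ where~(\ref{old}) has the sum. The sum is what
is proved there and what is quoted in~\cite{BollaRel,Carpet}. The product can
only be a misprint, since with it the statement is false.

\begin{exmp}
Let $k=2$, $n=3N$ and $m=2N$, where $N\ge3$. Let $w_1,\dots,w_n$ take each of
the values $1,0,-1$, and $z_1,\dots,z_m$ each of the values $1,-1$, exactly
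$N$ times. The table
$$
 c_{ij}=\frac{2+w_iz_j}{12N^2}
$$
is positive, with margins $1/n$ and $1/m$. Its correspondence matrix has
rank~2, with $s_1=1$ and $s_2=1/\sqrt6$, so we may take $\varepsilon=1/N$.
The representatives are $\rr_i=(1,\sqrt{3/2}\,w_i)^T$ and $\cc_j=(1,z_j)^T$.
Therefore $S_2(\Y)=0$, attained by $C_1=\{j:z_j=1\}$ and its complement.

Consider a bipartition of the rows whose smaller class $U$ has volume
$p\le\frac12$, and put $t=\frac1n\sum_{i\in U}w_i$. Its two inner variances
add up to $1-\frac{3t^2}{2p(1-p)}$. This is at least $\frac14$, because
$|t|\le\min\{p,\frac13\}$, and equality holds for $U=\{i:w_i=-1\}$. Hence
$R_1=\{i:w_i\ge0\}$ and its complement form an optimal partition, and all the
assumptions of~\cite{BollaSVD} hold with $K_1=\frac13$ and $K_2=\frac12$.

The product bound would make the pair $R_1,C_1$ $\mathcal{O}(1/N)$-volume
regular. But $\Vol(R_1)\Vol(C_1)=\frac13$, and for $X=\{i:w_i=1\}$ and
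$Y=C_1$,
$$
 c(X,Y)-\rho(R_1,C_1)\Vol(X)\Vol(Y)=\frac14-\frac12\cdot\frac5{12}
 =\frac1{24}.
$$
So this pair is $\gamma$-volume regular only if $\gamma\ge\sqrt3/24$, however
large $N$ is.
\end{exmp}

The first claim of Theorem~\ref{main} holds for arbitrary sets $R$ and $C$.
It therefore applies to whatever partitions a $k$-means heuristic returns,
with the inner variances actually achieved. The numbers of row and column
clusters may also differ from each other and from $k$.

Finally, let $\W$ be the weight matrix of a graph, with total weight 1 and
positive row and column sums. If the graph is undirected, we can choose the
$\vv_\ell$ to be eigenvectors of the normalized matrix, ordered by the
absolute values of the eigenvalues, and $\uu_\ell=\pm\vv_\ell$. A vertex set
then has the same inner variance as a set of rows and as a set of columns.
For an optimal partition $(V_1,\dots,V_k)$ of the vertices,
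Theorem~\ref{main} shows that all pairs $V_a,V_b$, including those with
$a=b$, are $(S_k(\X)+\varepsilon)$-volume regular. This implies both the
bound $2(\sqrt2S_k(\X)+\varepsilon)$ stated in~\cite{BollaBeyond} and the
bound $\mathcal{O}(\sqrt{2k}\,S_k(\X)+\varepsilon)$ proved under balancing
conditions in~\cite[Theorem~3]{BollaMod}. If the graph is directed, the
margins of $\W$ are the out- and in-degrees, and Theorem~\ref{main} with
$\CC=\W$ gives the constant~(\ref{new}) for the pairs of out- and in-clusters
considered in~\cite[Section~5]{BollaSVD}.

\end{document}
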